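# Privacy-preserving Prediction for Many Queries: the Role of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction interface answers queries using a sensitive dataset, and its answers must jointly be differentially private. Dwork and Feldman determined the sample complexity of one answer. By composition, $T$ answers cost a factor of about $\sqrt T$ more, and they asked for methods that do better.

We show that the cost depends on what the interface remembers about its queries. Consider any class of Boolean functions that is not privately learnable. An interface that keeps no state needs $\Omega(\sqrt T)$ examples, so composition is optimal for every fixed model served as a black box. An interface with any finite memory needs $\Omega(T^{1/3})$ examples. An unrestricted interface needs $\Omega(\sqrt{\log T})$ examples, so the recent polylogarithmic upper bounds can be improved only in the exponent. All three bounds hold for non-adaptive queries.

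The cube root is tight. For the unions of intervals studied by Dwork and Feldman, we give a finite-memory interface that answers $T$ adaptive queries from $\tilde O(T^{1/3})$ examples. Under pure differential privacy, we show that no such gain is possible until the memory approaches the representation dimension of the class.

## 1 Introduction and problem formulation

Some very simple models cannot be published with differential privacy. A class of Boolean functions is privately learnable if and only if its Littlestone dimension is finite [ALMM19, BLM20]. This rules out thresholds on the line, and with them intervals, rectangles and halfspaces.

Dwork and Feldman [DF18] proposed to keep the model hidden and protect only its predictions. For a class of VC dimension $d$, they showed that one $\epsilon$-private prediction with error $\alpha$ takes $\tilde\Theta(d/(\alpha\epsilon))$ examples. Repeating their algorithm answers $T$ queries from $\tilde O(d\sqrt T/(\alpha\epsilon))$ examples. They left open how to go beyond composition.

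Yan [Yan26] recently reduced the dependence on $T$ to a polylogarithmic one for non-adaptive queries. His interface stores some of the queries and retrains on them. This is quite different from serving a trained model, and the stored queries may themselves be sensitive. We ask whether such storage is necessary, and whether any interface can avoid the dependence on $T$.

**Definition 1.1.** A *$T$-query interface* $M$ receives a dataset $S\in(X\times\{0,1\})^n$. It then receives $T$ points of $X$, one at a time, and answers each with a bit.

- $M$ is *$(\epsilon,\delta)$-differentially private* if, for every strategy for choosing the queries, the transcript is $(\epsilon,\delta)$-differentially private with respect to $S$.
- $M$ has *error $\alpha$* for a class $C$ if the following holds for every distribution $P$ labeled by a function in $C$, every $t\le T$ and all fixed $x_1,\ldots,x_{t-1}$. Given $S\sim P^n$, these queries and then a fresh point from $P$, it mislabels the fresh point with probability at most $\alpha$.

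The privacy requirement is that of [DF18]. The accuracy requirement is weak, which only strengthens lower bounds. Our lower bounds also use privacy only for query sequences fixed in advance.

**Definition 1.2.** An interface has *$s$ bits of memory* if it keeps a state $\sigma\in\{0,1\}^s$, initially zero, such that its answer to the $t$-th query $x$ and its next state are functions of $(S,\omega,t,\sigma,x)$. Here $\omega$ is a secret random string of unlimited length. The interface is *stateless* if $s=0$ and has *finite memory* if $s<\infty$.

The dataset, the randomness and the clock are free. Thus a stateless interface may train an arbitrary secret model and add arbitrarily correlated noise to its answers. A finite-memory interface may also keep counters, a privacy budget for each example, and hashes of all its queries, since $s$ can depend on $n$ and $T$ in any way. What it cannot do is record an arbitrary point of an infinite domain.

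## 2 Overview of the results

### 2.1 Lower bounds for every class

We say that $C$ *contains $k$ independent thresholds* if for every $N$ there are points $x_{i,j}$, for $i\in[k]$ and $j\in[N]$, with the following property. For each $a\in\{0,\ldots,N\}^k$, some $c\in C$ satisfies $c(x_{i,j})=\mathbf 1[j>a_i]$ for all $i,j$.

Every class of infinite Littlestone dimension has this property with $k=1$ [ALMM19, Thm. 3]. Halfspaces in $\mathbb R^k$ contain $k$ independent thresholds, as the points $j\cdot e_i$ show. So does the class $\mathsf{Thr}_k$ of unions of intervals on $\mathbb R$ that start at value $0$ and change value at most $k$ times. To see this, take $k$ consecutive blocks of points and reverse the order in the even blocks.

**Theorem 2.1.** Let $C$ contain $k\ge1$ independent thresholds. Let $\alpha\le1/200$, $\epsilon\le1$ and $\delta\le10^{-3}/n^2$. Let $M$ be an $(\epsilon,\delta)$-differentially private $T$-query interface that uses $n$ examples and has error $\alpha$ for $C$.

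1. If $M$ is stateless and $T>150$, then $n=\Omega\big(k\sqrt T/(\alpha\epsilon)\big)$.
2. If $M$ has finite memory and $T>150k$, then $n=\Omega\big(k^{2/3}T^{1/3}/(\alpha\epsilon)\big)$.
3. For any $M$, if $T$ exceeds an absolute constant, then $n=\Omega\big(\sqrt{\log T}/(\alpha\epsilon)\big)$.

The implied constants are absolute. In particular, they do not depend on the size of the memory.

For halfspaces and unions of intervals, the first bound matches the repeated algorithm of [DF18] in all of $k,T,\alpha,\epsilon$, up to logarithmic factors. Together with [BLM20, DF18, Yan26], the theorem gives the following dependence on $T$ for every class of finite VC dimension.

| Interface | Finite Littlestone dimension | Infinite Littlestone dimension |
|---|---|---|
| Stateless | $O(1)$ | $\tilde\Theta(\sqrt T)$ |
| Finite memory | $O(1)$ | between $\Omega(T^{1/3})$ and $\tilde O(\sqrt T)$ |
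| Unrestricted, non-adaptive queries | $O(1)$ | $(\log T)^{\Theta(1)}$ |

The first two bounds come from one test. Split the line into $m\approx\alpha\epsilon n$ blocks. An accurate predictor rises by about $1/m$ between some two adjacent blocks. If those blocks contain no examples, a Ramsey argument shows that a finite-memory interface cannot tell them apart. So about $m^2$ queries to the two blocks reveal whether they contain examples. Against a stateless interface, we spend all queries there. An interface with memory could notice this and move the rise elsewhere, so we query all blocks equally and spend $m^3$ queries.

An unrestricted interface can use a stored query as its threshold, and the third bound needs a different argument. The queries sweep through the data from left to right at an accelerating pace. We show that a group of examples can shift the subsequent answers only by as much as those answers already fluctuate at that time scale. A martingale bounds the total fluctuation over all scales.

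### 2.2 Beyond composition: unions of intervals

The loss from $m^2$ to $m^3$ is inherent.

**Theorem 2.2.** For all $T\ge k\ge1$, $\epsilon\in(0,1]$ and $\alpha,\delta\in(0,1/2]$, there is an $(\epsilon,\delta)$-differentially private $T$-query interface with error $\alpha$ for $\mathsf{Thr}_k$ that uses
$$n=O\left(\frac{k^{2/3}T^{1/3}\log(1/\alpha)\log^3(1/\delta)}{\alpha\epsilon^2}\right)$$
examples and $O\big((k^{2/3}T^{1/3}+\log(1/\delta))\log n\big)$ bits of memory. Both privacy and accuracy hold for adaptive queries.

This matches Theorem 2.1 in $k$, $T$ and $\alpha$ up to logarithmic factors. The interface groups the sorted examples into bins of random size, so that inserting an example moves only one bin boundary. It predicts with the exponential projected walk of [DF18] over the bins. Occasionally it deletes the bins near the current query. A boundary that is probed often therefore disappears before its location can be inferred.

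### 2.3 Pure differential privacy

Theorem 2.1 also holds on finite domains, but only on domains of Ramsey size. Some such restriction is necessary, since thresholds on $[N]$ are privately learnable from $\tilde O(\log^*N)$ examples [CLNSS23]. For $\delta=0$ we obtain a bound that is meaningful on small domains. It uses the representation dimension, which characterizes purely private learning [BNS13].

**Theorem 2.3.** Every $\epsilon$-differentially private $T$-query interface with $s$ bits of memory and error $1/16$ for $C$ satisfies
$$\epsilon n\ge\min\big\{T/32-2,\ \mathrm{RepDim}(C)-s-\ln(7T)\big\}.$$

For example, thresholds on $b$-bit integers have representation dimension $\Theta(b)$ [FX15]. With $o(b)$ bits of memory, the better of basic composition and private training is essentially optimal for them.

### 2.4 Related work

Naor, Nissim, Stemmer and Yan [NNSY23] show that an interface that answers *unboundedly many* queries, without using them to update its hypothesis, yields a private learner. Part 1 of Theorem 2.1 locates the point of failure at $O(n^2)$ queries. A separation between stateless and stateful mechanisms, also at about $n^2$ queries, was first proved for counting queries by Dwork, Naor and Vadhan [DNV12].

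Upper bounds for queries drawn from the data distribution appear in [BTT18, NB20, NNSY23]. Yan [Yan26] obtains $\tilde O(d^{3.5}\log^{3.5}T)$ for arbitrary non-adaptive queries, and logarithmic dependence on $T$ for adaptive queries to halfspaces. If all queries are revealed in advance, thresholds need only $\tilde O(\log^*T)$ examples, by rounding the data to the queries and applying [CLNSS23]. Part 3 separates this offline problem from the online one. We know of no earlier lower bound for interfaces that grows faster than $\log^*T$.

Our use of Ramsey's theorem follows Alon, Livni, Malliaris and Moran [ALMM19]. Placing data along a path in a binary tree of time intervals comes from Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS24], who prove an $\Omega(\log T)$ bound for online threshold *counting* queries. Their bound requires accuracy on the queries themselves, whereas a predictor may err on any query of small probability. Sanyal [San26] proves a $(\log T)^{2/3}$ lower bound on mistakes in the different model of private online learning.

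Our algorithm borrows random bin sizes from [CLNSS23]. Deleting data that has been used too often is an idea found in [KMS21]. The proof of Theorem 2.3 adapts the argument of [BNS13].

**Organization.** Section 4 proves Theorem 2.1, Section 5 proves Theorem 2.2, and Section 6 proves Theorem 2.3.

## 3 Preliminaries

**Differential privacy.** Two random variables are *$(\epsilon,\delta)$-close* if the probability of any event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. The same inequality then holds for expectations of $[0,1]$-valued functions. Differential privacy requires close outputs on datasets that differ in one example. We use two standard facts [DR14].

- *Group privacy.* On datasets that differ in $D$ examples, the outputs are $(D\epsilon,\,De^{(D-1)\epsilon}\delta)$-close.
- *Advanced composition.* For $\epsilon\le1$ and $\delta\le1/2$, an adaptive composition of $J$ mechanisms, each $\epsilon/\sqrt{8J\ln(1/\delta)}$-differentially private, is $(\epsilon,\delta)$-differentially private.

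**Learning.** We use the relative deviation bound for VC classes (e.g. [AB99]). Let a family of sets have VC dimension $d$, let $\alpha\le1/2$, and let $n$ be at least a sufficiently large constant times $d\ln(1/\alpha)/\alpha$. With probability at least $1-\alpha$ over $n$ samples, every set in the family that contains at most $\alpha n$ samples has probability at most $4\alpha$.

$\mathrm{RepDim}(C)$ is the least $R$ for which there is a random set of at most $e^R$ Boolean functions with the following property. For every distribution labeled by a function in $C$, with probability at least $3/4$ the set contains a function of error at most $1/4$.

**Ramsey's theorem.** For any $q$, any number of colors and any target size, the following holds for large enough $N$. Every coloring of the $q$-subsets of $[N]$ is constant on the $q$-subsets of some set of the target size.

## 4 Lower bounds

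Fix $M$ as in Theorem 2.1 and put $\gamma=200\alpha\le1$. We identify $x_{i,j}$ with $(i,j)\in[k]\times[N]$ and call $i$ its *chain*.

### 4.1 Two tools

The first lemma says that changing a small part of the distribution cannot move a statistic by much more than its own typical size.

**Lemma 4.1.** Let $(S,S')$ consist of $n$ independent, identically distributed pairs of examples, each unequal with probability at most $\rho$, where $\epsilon n\rho\le1/10$. Choose the queries non-adaptively, using coins independent of $(S,S')$. Let $U\in[-1,1]$ be a function of these coins and the answers. Then
$$\big|\mathbb E\,U(S)-\mathbb E\,U(S')\big|\le\sqrt{\mathbb E\,U(S')^2}+3\delta n\rho .$$

*Proof.* Condition on $S$ and $S'$, and let $D$ be the number of positions in which they differ. Group privacy, applied to the positive and negative parts of $U$, bounds the difference of the conditional expectations by
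$$(e^{\epsilon D}-1)\,\mathbb E\big[|U(S')|\ \big|\ S'\big]+2De^{\epsilon(D-1)}\delta .$$
Since $D$ is binomial and $\epsilon\le1$,
$$\mathbb E(e^{\epsilon D}-1)^2\le\mathbb E e^{2\epsilon D}-1\le e^{6.4\epsilon n\rho}-1\le1,\qquad \mathbb E\big[De^{\epsilon(D-1)}\big]\le n\rho\,e^{1.8\epsilon n\rho}\le1.5\,n\rho .$$
The claim follows by Cauchy–Schwarz. ∎

An *instance* is a dataset together with a list of unlabeled points. Its *pattern* records the labels, the chain of every point, and all order relations and equalities among second coordinates.

If $M$ has finite memory, let $H(x)$ be the table that maps $(t,\sigma)$ to the answer and the next state on query $x$. For fixed $S$ and $\omega$, this defines a function $H$ from $X$ to a finite set $\Sigma$ that depends only on $s$ and $T$. The answers to $x_1,\ldots,x_T$ are determined by $H(x_1),\ldots,H(x_T)$.

**Lemma 4.2.** Fix $\eta>0$ and chains $i(0),\ldots,i(W)$. For large enough $N$ there are subsets $Y_0<\cdots<Y_W$ of $[N]$, of equal size, such that the *blocks* $B_w=\{i(w)\}\times Y_w$ satisfy the following.

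(a) Take two instances inside the blocks that have the same pattern and at most $T$ queries. Their answer distributions are within total variation distance $\eta$.

(b) Suppose that $M$ has finite memory, that $i(w)=i(w+1)$, and that $S$ lies in the blocks other than $B_w$ and $B_{w+1}$. Let $\nu_w$ be the law of $H(x)$ for uniform $x\in B_w$. Then $\mathbb E_\omega\,\mathrm{TV}(\nu_w,\nu_{w+1})\le\eta$.

*Proof.* Let $q=n+T+2$. A *template* is an instance over $[k]\times[q]$ with $n$ examples and at most $\max\{T,2\}$ unlabeled points. Listing a $q$-subset of $[N]$ in increasing order turns every template into an instance.

Color the subset by the following numbers, for all templates, each rounded down to a multiple of $\eta'$:

- the probability of each answer string, if there are at most $T$ unlabeled points;
- $\Pr_\omega[H(x)=H(x')]$, if $M$ has finite memory and there are exactly two unlabeled points $x,x'$.

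The number of colors does not depend on $N$. Take a monochromatic set of size $(W+1)R+q$, and divide its smallest $(W+1)R$ elements into consecutive sets $Y_w$ of size $R$.

Given an instance inside the blocks, complete its second coordinates to a $q$-subset using the $q$ spare elements. The instance then arises from a template that depends only on its pattern. So the recorded probabilities agree to within $\eta'$ on instances with equal patterns. This gives (a) if $2^T\eta'\le\eta$.

In (b), all pairs $x<x'$ in $B_w\cup B_{w+1}$ form the same pattern with $S$. Expanding the squared norm into collision probabilities gives
$$\mathbb E_\omega\|\nu_w-\nu_{w+1}\|_2^2\le2\eta'+2/R .$$
Total variation distance is at most $\sqrt{|\Sigma|}$ times Euclidean distance, so it suffices to take $\eta'$ small and $R$ large. ∎

To *query a block* means to query a fresh uniform point in it. Probability mass placed on a block is always uniform within it.

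### 4.2 Stateless and finite-memory interfaces

*Proof of Theorem 2.1, parts 1 and 2.* Let $m=\lceil10\epsilon\gamma n/k\rceil$ and $W=2km$. Apply Lemma 4.2 with $\eta=1/(WT^2)$. Put $B_0$ in the first chain and give each chain $2m$ consecutive blocks among $B_1,\ldots,B_W$. Label $B_0$ and the first $m$ of each group of $2m$ blocks by $0$, and the others by $1$. Let $P$ put mass $1-\gamma$ on $B_0$ and $\gamma/W$ on each other block. This distribution is labeled by a function in $C$.

Draw $S\sim P^n$ and query independent uniform blocks $q_1,\ldots,q_T\in[W]$. Let $a_t$ be the $t$-th answer and define
$$p_w=\frac1T\sum_t\Pr[a_t=1\mid q_t=w].$$
By accuracy, the average distance of $p_w$ from the label of $B_w$ is at most $\alpha/\gamma=1/200$. Some chain therefore has a $0$-block with $p_w\le0.01$ and a $1$-block with $p_w\ge0.99$. Fix adjacent blocks in this chain with
$$p_{w+1}-p_w\ge0.49/m .$$
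Our test statistic is
$$U=\frac1T\sum_t\xi_ta_t,\qquad\text{where }\ \xi_t=\mathbf 1[q_t=w+1]-\mathbf 1[q_t=w].$$
It satisfies $\mathbb E\,U(S)=(p_{w+1}-p_w)/W$.

Obtain $S'$ by replacing each example in $B_w\cup B_{w+1}$ with an example from $B_0$. Lemma 4.1 applies with $\rho=2\gamma/W$ and gives
$$\mathbb E\,U(S)\le2\sqrt{\mathbb E\,U(S')^2}+3\delta n\rho. \tag{1}$$

To bound the right side, modify the experiment on $S'$ by sending every query meant for $B_{w+1}$ to $B_w$, leaving $\xi_t$ unchanged. By Lemma 4.2(b), this changes the joint law of $(\xi_t,a_t)_{t\le T}$ by at most $T\eta$ in total variation. In the modified experiment, condition on which $\xi_t$ are nonzero. Their signs are then uniform and independent of each other and of the answers. Hence
$$\mathbb E\,U(S')^2\le\Pr[\xi_1\ne0]/T+T\eta. \tag{2}$$

The right side of (2) equals $3/(WT)$. Since $m\le10n$, we also have $3\delta n\rho\le0.06/(mW)$. So (1) gives $0.4/(mW)\le2\sqrt{3/(WT)}$, that is,
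$$T\le150\,km^3 .$$

If $M$ is stateless, $\Pr[a_t=1\mid q_t=w]$ does not depend on how the other queries are chosen. We may then draw every $q_t$ uniformly from $\{w,w+1\}$. Now $\mathbb E\,U(S)\ge0.245/m$, the right side of (2) is at most $2/T$, and $3\delta n\rho\le0.003/m$. So (1) gives
$$T\le150\,m^2 .$$

In both cases the assumption on $T$ forces $m\ge2$. Thus $m\le20\epsilon\gamma n/k$, or $n\ge km/(4000\alpha\epsilon)$, and both bounds follow. ∎

### 4.3 Arbitrary interfaces

*Proof of Theorem 2.1, part 3.* We use one chain. Set
$$m=\lceil5\epsilon\gamma n\rceil,\qquad\rho=\frac{\gamma}{2m},\qquad\ell=10^5m,\qquad L=3m\ell .$$
We assume $T\ge2^L$ and derive a contradiction. This shows that $\log_2T<3\cdot10^5m^2$, which implies the claim.

Apply Lemma 4.2 with $\eta=10^{-3}/m$. Name the blocks, in increasing order, as follows: a block $B_\bot$; blocks $B_u$ for $u\in\{0,1\}^L$ in lexicographic order; and *parking blocks* $B^*_1,\ldots,B^*_{2m}$. Note that $\epsilon n\rho\le1/10$, and that $\kappa=\eta+3\delta n\rho$ satisfies $2m\kappa\le0.005$.

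Divide the *levels* $1,\ldots,L$ into $3m$ consecutive *bands* of length $\ell$. A *random level* in a band is the smaller of two independent uniform levels in it. Its position $r\in[\ell]$ within the band satisfies $\Pr[r\ge i]=(\ell-i+1)^2/\ell^2$ and $\Pr[r=i]\le2(\ell-i+1)/\ell^2$. Therefore
$$\sum_{i\le\ell}\frac{\Pr[r=i]^2}{\Pr[r\ge i]}\le\frac4\ell. \tag{3}$$
Write $u|\lambda$ for the string obtained from $u$ by setting all bits after the first $\lambda$ to zero.

**The queries.** There is one round for each $u\in\{0,1\}^L$, in lexicographic order. In round $u$, independently choose one of the middle $m$ bands uniformly and a random level $\mu_u$ in it. Query the block $B_{u|\mu_u}$. Thus no query up to round $u$ lies to the right of $B_u$.

Let $a_u$ be the answer multiplied by the $\mu_u$-th bit of $u$. For a prefix $v$, let $A(v)\in[0,1]$ be the average of $a_u$ over all $u$ extending $v$.

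**The data.** Fix an offset $o\in\{0,m\}$. There are $2m$ *groups*. Group $j$ has label $\mathbf 1[j>m]$ and is assigned to band $o+j$. The groups in the middle bands thus have label $1$ if $o=0$, and label $0$ if $o=m$.

Independently draw a uniform string $u^*$ and, for each group $j$, a random level $\lambda_j$ in its band. Let $\beta_j$ be the $\lambda_j$-th bit of $u^*$. For $0\le j\le2m$ define a distribution $P_j$ as follows:

- each group $i\le j$ with $\beta_i=1$ puts mass $\rho$, with its label, on $B_{u^*|\lambda_i}$;
- each group $i>j$ with $\beta_i=1$ puts mass $\rho$, with its label, on $B_i^*$;
- the remaining mass lies on $B_\bot$ with label $0$.

The occupied blocks increase strictly with $i$, so every $P_j$ is labeled by a threshold.

Write $\mathbb E_j$ for expectation over all these choices when $S\sim P_j^n$. Let $v_j$ consist of the first $(o+j)\ell$ bits of $u^*$, and put
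$$G_j=\mathbb E_jA(v_j),\qquad V_j=\mathbb E_jA(v_j)^2 .$$
The distribution $P_0$ depends only on the uniform vector $\beta$, which is independent of $v_0$. Hence $G_0=\mathbb E_0A(\emptyset)$ is the same for both offsets. The next two claims contradict this.

**Claim 1.** *$G_{2m}\ge0.38$ if $o=0$, and $G_{2m}\le0.12$ if $o=m$.*

The bits of $u^*$ after $v_{2m}$ are independent of everything else, so $G_{2m}=\mathbb E_{2m}\,a_{u^*}$. Let $\mu=\mu_{u^*}$, and let $i$ be the group whose band contains $\mu$. Let $E$ be the event that the $\mu$-th bit of $u^*$ is $1$ and the answer in round $u^*$ differs from the label of group $i$. This bit is $1$ with probability $1/2$, so it suffices to show that $\Pr[E]\le0.12$.

Define $P'$ like $P_{2m}$, but with $\lambda_i$ replaced by $\mu$ and $\beta_i$ recomputed. Given $u^*$, the new vector of levels and the earlier queries, the index $i$ is uniform over the $m$ middle groups. When the relevant bit is $1$, the query in round $u^*$ is a fresh point from the block of group $i$, which has mass $\rho$ under $P'$. By accuracy, $E$ has probability at most $\alpha/(m\rho)=0.01$ when the data come from $P'$.

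The distributions $P'$ and $P_{2m}$ are within total variation distance $\rho$. Apply Lemma 4.1 to the indicator of $E$, conditionally on $u^*$ and all levels, and average using Jensen's inequality. Under $P_{2m}$ we get $\Pr[E]\le0.01+\sqrt{0.01}+\kappa\le0.12$.

**Claim 2.** *For either offset, $|G_{2m}-G_0|\le0.035$.*

Fix $j\ge1$. Let $r$ be the position of $\lambda_j$ in its band, and let $v$ consist of the first $\lambda_j-1$ bits of $u^*$. The variables $\mathcal F=(v_{j-1},\lambda_1,\ldots,\lambda_{j-1},\beta)$ determine $P_{j-1}$ and are independent of $r$. Given $\mathcal F$ and $r$, the bits of $u^*$ in this band, other than the $\lambda_j$-th, are independent and uniform. The distribution $P_j$ is determined by $\mathcal F$ and $v$. Define
$$\Delta=A(v1)-A(v0),\qquad e_i=\mathbb E_{j-1}[\Delta^2\mid r=i],\qquad\zeta_j=\sum_i\Pr[r=i]\sqrt{e_i}.$$

We first show that every $1$-Lipschitz function $\phi:[0,1]\to[0,1]$ satisfies
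$$\big|\mathbb E_j\,\phi(A(v\beta_j))-\mathbb E_{j-1}\,\phi(A(v))\big|\le\tfrac32\zeta_j+\kappa. \tag{4}$$
Since $|A(v\beta_j)-A(v)|=|\Delta|/2$, replacing $v$ by $v\beta_j$ under $\mathbb E_{j-1}$ costs at most $\zeta_j/2$. It remains to pass from $P_{j-1}$ to $P_j$. Condition on $\mathcal F$ and $v$. If $\beta_j=0$, the two distributions coincide.

If $\beta_j=1$, couple the datasets by moving the examples of group $j$ along the increasing bijection from $B_j^*$ to $B_{v10\cdots0}$. In both positions these examples lie to the right of $B_\bot$ and all earlier groups, and to the left of all later groups. They also lie to the right of every query made up to round $v01\cdots1$. So the pattern up to that round is unchanged. By Lemma 4.2(a), the expectation of $\phi(A(v0))$ changes by at most $\eta$.

The remainder $U=\phi(A(v1))-\phi(A(v0))$ satisfies $|U|\le|\Delta|$. By Lemma 4.1, its expectation changes by at most $\sqrt{\mathbb E_{j-1}[\Delta^2\mid\mathcal F,v]}+3\delta n\rho$. Averaging, with Jensen's inequality for each value of $r$, proves (4).

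For a fixed transcript, $A$ is a martingale along a path of uniform bits. So (4) with $\phi(z)=z$ gives
$$|G_j-G_{j-1}|\le\tfrac32\zeta_j+\kappa. \tag{5}$$
With $\phi(z)=z^2/2$, orthogonality of martingale increments gives
$$V_j\ \ge\ \mathbb E_jA(v\beta_j)^2\ \ge\ V_{j-1}+\frac14\sum_i\Pr[r>i]\,e_i-3\zeta_j-2\kappa .$$
By Cauchy–Schwarz and (3), $\sum_i\Pr[r\ge i]\,e_i\ge\ell\zeta_j^2/4$. Since $e_i\le1$, we also have $\sum_i\Pr[r=i]\,e_i\le\zeta_j$. Consequently
$$\ell\zeta_j^2/16\le V_j-V_{j-1}+4\zeta_j+2\kappa .$$

Sum over $j$ and write $\zeta=\sum_j\zeta_j$. Using $\sum_j\zeta_j^2\ge\zeta^2/(2m)$ and $0\le V_j\le1$, we obtain $3125\,\zeta^2\le1.01+4\zeta$. Hence $\zeta\le0.02$. Summing (5) proves Claim 2 and completes the proof. ∎

## 5 A finite-memory interface for unions of intervals

We construct an interface with error $6\alpha$. Rescaling $\alpha$ then gives Theorem 2.2. Let $\epsilon_0=\epsilon/12$, and let $\delta_0$ be a sufficiently small constant multiple of $\delta$. Set
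$$\tau=\Big\lceil\frac{\ln(1/\delta_0)}{\epsilon_0}\Big\rceil+1,\qquad K=\big\lceil k^{2/3}T^{1/3}+6\ln(1/\delta_0)\big\rceil,\qquad q=\min\Big\{1,\frac K{2T}\Big\},$$
$$J=\Big\lceil\frac{\ln(1/\delta_0)}q\Big\rceil,\qquad\theta=\frac{\epsilon_0}{\sqrt{8J\ln(1/\delta_0)}},\qquad h=\Big\lceil\frac{\ln(1/\alpha)}\theta\Big\rceil .$$
Let $\Lambda$ be the distribution on $\{-\tau,\ldots,\tau\}$ with probabilities proportional to $e^{-\epsilon_0|z|}$. Each value with $|z|\ge\tau-1$ has probability at most $\delta_0$. All draws below are independent.

> **Training.**
>
> 1. Sort the examples, breaking ties by label. Append infinitely many copies of $(+\infty,0)$.
> 2. Cut off $n+1$ consecutive bins. Bin $i$ has size $2\tau+1+Z_i$, where $Z_i\sim\Lambda$.
> 3. Let the *boundary* $b_i$ be the last point of bin $i$.
> 4. Draw $Z_i'\sim\Lambda$. Set $\hat y_i=1$ if $Z_i'+\sum_{(x,y)\in\text{bin }i}(2y-1)>0$, and $\hat y_i=-1$ otherwise.
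>
> Initially all bins are *alive*.
>
> **On a query $x$.**
>
> 1. Let $r$ be the number of alive bins with $b_i\le x$.
> 2. Start from $v=0$. For each of the first $r$ alive bins in order, add its label $\hat y_i$ to $v$ and project $v$ onto $[-h,h]$.
> 3. Answer $1$ with probability $1/(1+e^{-\theta v})$.
> 4. Toss a coin of bias $q$. On heads, if fewer than $K$ deletion steps have been made, draw $Z\sim\Lambda$. Delete all bins whose position among the alive bins is within $\tau+1$ of $r+Z$.
>
> **Figure 1:** The projected walk with deletions.

The state is the list of at most $K$ values of $r+Z$. The *summary* $(b_i,\hat y_i)_i$ depends only on $S$ and $\omega$, so it uses no memory. Call two summaries *adjacent* if they have the same labels and differ in at most one boundary.

**Lemma 5.1.** For any adaptive choice of queries, the transcripts on adjacent summaries are $(2\epsilon_0,O(\delta_0))$-close.

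*Proof.* Let $j$ be the bin whose boundary differs. We prove the claim even when the coins and the values $r+Z$ are added to the transcript, so that the set of alive bins is public.

Call a round *sensitive* if the two summaries give different values of $r$. In all other rounds their conditional output distributions are identical. In a sensitive round, bin $j$ is alive at some position $p$, and the two values of $r$ are $p-1$ and $p$. The two values of $v$ then differ by at most $1$, so the answers are $(\theta,0)$-close.

If a deletion step occurs in a sensitive round, the two versions of $r+Z$ are $(\epsilon_0,\delta_0)$-close. Moreover $|r+Z-p|\le\tau+1$, so bin $j$ is deleted and no later round is sensitive.

There can be more than $J$ sensitive rounds only if the first $J$ of them all have tails, or if there are more than $K$ heads in total. The first event has probability at most $(1-q)^J\le\delta_0$. The second has probability at most $e^{-K/6}\le\delta_0$, by the Chernoff bound.

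Stop the interaction just before a $(J+1)$-st sensitive round. This changes each transcript distribution by at most $2\delta_0$. The stopped interaction depends on the choice of summary only through at most $J$ adaptively chosen $\theta$-private steps, followed by at most one $(\epsilon_0,\delta_0)$-private step. Advanced composition gives the claim. ∎

**Lemma 5.2.** The interface is $(\epsilon,\delta)$-differentially private.

*Proof.* The algorithm, with the same parameters, is also defined on $n-1$ examples. Let $S^+$ arise from such a dataset $S$ by inserting an example just after position $p$ of the sorted list.

We match the training noise on $S$ with the training noise on $S^+$. Let $j\le n$ be the first bin of $S$ that ends after position $p$, and increase $Z_{j+1}$ by one. In $S^+$, bin $j$ then gains the new example and passes its former last example to bin $j+1$. All other bins are unchanged, and so are all boundaries except $b_j$.

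The label sums of bins $j$ and $j+1$ change by at most $2$ and $1$, respectively. Shift $Z_j'$ and $Z_{j+1}'$ to cancel these changes. The resulting summaries are adjacent.

The index $j$ is determined by $Z_1,\ldots,Z_j$, which are not changed, so the matching is invertible. Given $j$, the variable $Z_{j+1}$ still has law $\Lambda$. In either direction, the shifts therefore leave the support with probability at most $4\delta_0$. Otherwise they change the probability of the noise vector by a factor of at most $e^{4\epsilon_0}$.

Summing over the noise and using Lemma 5.1, the transcripts on $S$ and $S^+$ are $(6\epsilon_0,O(\delta_0))$-close. A replacement is a deletion followed by an insertion, which gives $(12\epsilon_0,O(\delta_0))$-differential privacy. ∎

**Lemma 5.3.** Suppose that $n$ is at least a sufficiently large constant times $k\ln(1/\alpha)/\alpha$, and that
$$\alpha n\ge(3\tau+1)\big((k+1)(2h+2)+K(2\tau+3)\big). \tag{6}$$
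Then with probability at least $1-\alpha$ over $S$, the interface has error at most $5\alpha$ in every reachable state.

*Proof.* Bins have size between $\tau+1$ and $3\tau+1$. So a bin whose examples all have the same label $y$ always receives $\hat y_i=2y-1$.

Let $I$ be one of the at most $k+1$ maximal intervals on which the target is constant. Let $D_I$ be the number of deleted bins contained in $I$. Call $x\in I$ *good* if at least $(3\tau+1)(2h+2+D_I)$ examples lie in $I\cap(-\infty,x]$.

For a good $x$, these examples contain at least $2h+D_I$ whole bins. Hence the last $2h$ alive bins with $b_i\le x$ carry the correct label. The walk then ends at the correct endpoint of $[-h,h]$, and the answer is wrong with probability at most $e^{-\theta h}\le\alpha$.

The points that are not good form a union of at most $k+1$ intervals. Since $\sum_ID_I\le K(2\tau+3)$, this union contains at most $\alpha n$ examples by (6). Such unions have VC dimension $2k+2$. By the relative deviation bound, with probability at least $1-\alpha$ every such union has probability at most $4\alpha$. ∎

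*Proof of Theorem 2.2.* Since $T\ge k$, we have $J=O((T/k)^{2/3}\log(1/\delta))$. Therefore
$$kh=O\big(k^{2/3}T^{1/3}\log(1/\alpha)\log(1/\delta)/\epsilon\big).$$
Also $\tau=O(\log(1/\delta)/\epsilon)$, so the stated value of $n$ satisfies the conditions of Lemma 5.3. The state takes $O(K\log n)$ bits. Lemmas 5.2 and 5.3 complete the proof. ∎

## 6 Pure differential privacy

*Proof of Theorem 2.3.* Assume that $\epsilon n\le T/32-2$. Fix any dataset $S_0$. For a random $\omega$, let $\mathcal H_\omega$ be the set of prediction functions that $M$ uses on $S_0$, over all rounds and all states. It has at most $T2^s$ members.

Let $P$ be labeled by a function in $C$, and draw $T$ independent queries from $P$. Let $E$ be the event that at most $T/8$ answers are wrong. On a dataset drawn from $P^n$, Markov's inequality gives $\Pr[E]\ge1/2$. By group privacy, $\Pr[E]\ge e^{-\epsilon n}/2$ on $S_0$.

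If every member of $\mathcal H_\omega$ has error above $1/4$, then each answer is wrong with probability above $1/4$ conditionally on the past. For such $\omega$, the Azuma–Hoeffding inequality gives
$$\Pr[E\mid\omega]\le e^{-T/32}\le e^{-\epsilon n}/4 .$$
Hence $\mathcal H_\omega$ contains a function of error at most $1/4$ with probability at least $e^{-\epsilon n}/4$.

The union of $\lceil6e^{\epsilon n}\rceil$ independent copies of $\mathcal H_\omega$ contains such a function with probability at least $1-e^{-3/2}>3/4$. Its distribution does not depend on $P$. Therefore $\mathrm{RepDim}(C)\le\epsilon n+s+\ln(7T)$. ∎

## 7 Discussion

For a class that cannot be learned privately, hiding a fixed model behind an interface gives the same dependence on $T$ as repeating single private predictions. Finite memory can improve the exponent. Any interface that uses $o(T^{1/3})$ examples, however, must retain an amount of information about its queries that grows with the domain.

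Several gaps remain. For unrestricted interfaces we have not determined the exponent of $\log T$, which for thresholds lies between $1/2$ and $1$. Our cube-root algorithm covers only unions of intervals, and its dependence on $\epsilon$ exceeds the lower bound by a factor of $1/\epsilon$. We do not know whether every class of finite VC dimension admits the exponent $1/3$, or how much memory is needed to reach it. Finally, the optimal coefficient of $\sqrt T$ for stateless interfaces lies, up to logarithmic factors, between the number of independent thresholds and the VC dimension. Characterizing it is open.

## References

[AB99] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[ALMM19] N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[BLM20] M. Bun, R. Livni and S. Moran. An equivalence between private classification and online prediction. FOCS 2020.

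[BNS13] A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of private learners. ITCS 2013.

[BTT18] R. Bassily, O. Thakkar and A. Thakurta. Model-agnostic private learning. NeurIPS 2018.

[CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Optimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[CLNSS24] E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.

[DF18] C. Dwork and V. Feldman. Privacy-preserving prediction. COLT 2018.

[DNV12] C. Dwork, M. Naor and S. Vadhan. The privacy of the analyst and the power of the state. FOCS 2012.

[DR14] C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.

[FX15] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 2015.

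[KMS21] H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. COLT 2021.

[NB20] A. Nandi and R. Bassily. Privately answering classification queries in the agnostic PAC model. ALT 2020.

[NNSY23] M. Naor, K. Nissim, U. Stemmer and C. Yan. Private everlasting prediction. NeurIPS 2023.

[San26] A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822, 2026.

[Yan26] C. Yan. Private prediction via shrinkage. arXiv:2602.05219, 2026.
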